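# Configuring a meshed smartgrid network: hardness and approximations for all topologies of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power distribution network is configured by orienting its links without creating a circuit. Each node then draws power in equal shares from all its entering links. Algorithms with a guarantee in this model are known for trees and rings. We consider arbitrary topologies, with $n$ nodes and maximum degree $\Delta$. A *free flow* is an ordinary flow that serves the consumers and never enters a source. Our main result is that a free flow sending at most $U$ through each node can be turned, in polynomial time, into an orientation sending $O(\Delta^2U\log n)$ through each node.

When sources and consumers are leaves, this approximates the minimum overload within $O(\rho\Delta^2\log n)$, where $\rho$ is the ratio between the largest and the smallest capacity. For fixed $\Delta\ge4$ this is optimal up to the logarithm, since a ratio $o(\rho)$ is NP-hard. If $\rho$ or $\Delta$ is unrestricted, the ratio $n$ is achievable and $n^{1-\varepsilon}$ is NP-hard. We also build feasible orientations that nearly balance the sources, provided the sources are large, are connected through breakers, and can be balanced by a free flow that leaves a sufficient margin. Finally, on every network, alternating between orientations reproduces on average the source outputs of any free flow. The average flow through every other node is multiplied by at most the harmonic number $H_\Delta$, and this factor is optimal up to an additive constant.

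*Approximability, Electrical network flow, Acyclic orientation, Meshed topology*

## 1 Introduction

Urban distribution networks connect a growing number of local producers, and they contain loops so that a consumer can be supplied in several ways. The operator has to choose a configuration that serves everybody, overloads no equipment and shares the effort fairly between the sources. This is not a classical flow problem, because the operator cannot set the power on each link.

Barth, Mautor, de Moissac, Watel and Weisser [1] model a configuration as an acyclic orientation in which the power entering a node is split equally between its entering arcs. Deciding whether a feasible orientation exists is NP-complete [1], even in planar networks [4], and polynomial in trees [2]. The loads of the sources can be balanced optimally in rings [1]. For trees, Barth, Mautor, Watel and Weisser [3] minimize the maximum load exactly. They also give approximation schemes for the minimum load and, with an additive error, for the load reserve. They ask about networks that are almost trees. We know of no published approximation guarantee in this model for general networks, or even for grids.

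Related restrictions have been studied in routing. Chen et al. [5] round any flow with $k$ terminals to a flow on a forest and lose a factor $1+\ln k$ on the maximum node congestion. Equal splitting also appears in shortest-path routing, where it can be far from optimal [6] and is hard to approximate [7]. Wallisch et al. [8] study the approximability of radial configurations with minimum losses. In all these problems an unwanted link can be left unused. Here every link is oriented, so two adjacent active nodes always exchange power. The forest of [5] is therefore not a solution, and in a clique no orientation comes close to it (Example 1). Induced versions of Menger's theorem [9, 10] give many pairwise non-adjacent paths in graphs of bounded degree, but these serve only a fraction of the consumers.

This paper shows that, at bounded degree, orienting every link and splitting equally costs only a logarithmic factor, whatever the topology. A flow that enters no source and sends at most $U$ through each node can be rounded to an orientation that sends $O(\Delta^2U\log n)$ through each node. The rounding also approximately preserves the output of large groups of sources (Theorem 3).

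This has two consequences. When sources and consumers are leaves, the minimum overload can be approximated within $\min(n,O(\rho\Delta^2\log n))$, where $\rho$ measures the heterogeneity of the capacities (Theorem 4). Unless P = NP, the linear dependence on $\rho$ is necessary and the dependence on $\Delta$ cannot be removed (Theorems 1 and 2). Secondly, the three balancing problems of [3] can be solved with a small additive error and without overload. This requires large sources connected through breakers, and a balanced flow that leaves a sufficient margin (Theorem 5).

Heterogeneity is no longer an obstacle if the operator may alternate between orientations and only averages count. The sources can then be given exactly their ideal outputs, at the cost of a factor $H_\Delta$ on the other nodes (Theorem 6).

From [5] we take the idea of growing the solution from the sources while rebalancing a flow on the remaining nodes under an exponential potential. The potential is used as a pessimistic estimator in the sense of Raghavan [11]. The new ingredients are a quadratic term that rewards nodes fed from several directions, and a rule that places two nodes at a time in order to collect this reward. The constants are large and have not been optimized.

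Section 2 defines the model. Section 3 contains the hardness results, Section 4 the rounding algorithm and its consequences, and Section 5 the result on alternating orientations.

## 2 Model

We use the model of [3]. A network is a simple graph $G=(V,E)$ with $n$ nodes and maximum degree $\Delta\ge1$. Its nodes are partitioned into *sources* $S$, *switches* $W$ and *sinks* $P$. A source $s$ has a production $Prod(s)>0$, a switch $w$ has a capacity $Cap(w)>0$, and a sink $p$ has a demand $Pow(p)\ge0$. We set $Pow(v)=0$ outside $P$. All data are rational, and every connected component contains a source. We write $H_k=1+\frac12+\dots+\frac1k$.

### 2.1 Flow in the oriented network

An *orientation* $\mathcal O$ directs all the edges so that there is no circuit and every switch and sink has an entering arc. Equivalently, we order the nodes so that each node outside $S$ has an earlier neighbor, and direct each edge from its earlier end to its later end. Any such ordering of a subset of $V$ can be completed by appending the other nodes.

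The production of a source counts as one more entering arc. We therefore give each source $s$ a fictive neighbor $\hat s$, its *root*, which comes before all nodes. Let $d(v)$ be the number of predecessors of $v$, including its root if it has one. Let $\Gamma^+(v)$ be its set of successors.

**Definition 1.** The *throughput* $\tau_{\mathcal O}(v)$ of a node and the flow $F_{\mathcal O}(v)$ on each of its entering arcs are defined by
$$\tau_{\mathcal O}(v)=Pow(v)+\sum_{w\in\Gamma^+(v)}F_{\mathcal O}(w),\qquad F_{\mathcal O}(v)=\frac{\tau_{\mathcal O}(v)}{d(v)}.$$
The *output* of a source $s$ is $F_{\mathcal O}(s)$. For $A\subseteq S$ we write $F_{\mathcal O}(A)=\sum_{s\in A}F_{\mathcal O}(s)$.

The *walk* from a node moves repeatedly to a uniformly random predecessor and stops at a root. It never visits a node twice. The expected amounts of demand carried by the walks satisfy the recursion of Definition 1, so
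$$\begin{aligned}\tau_{\mathcal O}(x)&=\sum_{p\in P}Pow(p)\Pr[\text{the walk from }p\text{ visits }x],\\ F_{\mathcal O}(s)&=\sum_{p\in P}Pow(p)\Pr[\text{the walk from }p\text{ stops at }\hat s].\end{aligned}\tag{1}$$

### 2.2 Optimization versions

**Definition 2.** The *load* of a source $s$ is $F_{\mathcal O}(s)/Prod(s)$, and the load of a switch $w$ is $\tau_{\mathcal O}(w)/Cap(w)$. The *overload* $\gamma(\mathcal O)$ is the largest of all these loads. The orientation is *feasible* if $\gamma(\mathcal O)\le1$.

The problems min-M, max-m and min-R of [3] ask for a feasible orientation that, respectively, minimizes the maximum load of a source, maximizes the minimum load of a source, or minimizes the difference between the two. Since feasibility is NP-complete, we first study how close to it one can get.

**Problem 1 (min-O).** Given a network, find an orientation of minimum overload. The optimal value is denoted by $\gamma^*$.

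A network is *standard* if its sources and sinks are leaves. Its *heterogeneity* $\rho$ is the ratio between the largest and the smallest of the numbers $Prod(s)$ and $Cap(w)$.

### 2.3 Free flows

**Definition 3.** A *free flow* $f$ is a family of paths with nonnegative rational weights. Each path goes from a source to a sink and contains no other source. The paths ending at a sink $p$ have total weight $Pow(p)$. We write $f(v)$ for the total weight of the paths containing $v$, and $f(A)=\sum_{s\in A}f(s)$ for $A\subseteq S$.

Free flows can be optimized by linear programming with one variable per arc, followed by the removal of circuits. In a standard network, the reversed walks of an orientation $\mathcal O$ form a free flow with $f(v)=\tau_{\mathcal O}(v)$ for all $v$, and $f(s)=F_{\mathcal O}(s)$ for $s\in S$.

**Example 1.** Take a clique of $k$ switches and attach to each of them a source and a sink of demand 1. Then $\Delta=k+1$, and there is a free flow with $f(v)=1$ everywhere. Given an orientation, number the switches in its order. Let $q_i$ be the probability that the walk from switch $i$ visits switch 1. We have $q_1=1$ and $q_i\ge\frac1i\sum_{j<i}q_j$, so $q_i\ge\frac12$ by induction. The throughput of switch 1 is therefore at least $\Delta/2$.

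## 3 Hardness of approximation for min-O

We show that heterogeneity and large degrees are two independent obstacles.

**Theorem 1.** *Let $\rho=2^r\ge16$. From a 3-SAT formula one can build, in time polynomial in its size and in $\rho$, a standard network with $\Delta=4$, heterogeneity $\rho$ and one sink, such that $\gamma^*\le1$ if the formula is satisfiable and $\gamma^*\ge\rho/9$ otherwise. Moreover, for every $\varepsilon>0$, approximating min-O within $n^{1-\varepsilon}$ is NP-hard on standard networks with $\Delta=4$.*

*Proof.* We combine a ladder with a gadget for two disjoint paths with two capacity levels. The idea of the latter is due to Guruswami et al. [12]; see also [13]. Let the formula have $\nu$ variables and $m$ clauses of three literals.

**Construction.** A switch is *heavy* if its capacity is $\rho$, and *light* if its capacity is 1. A *block* has three parts.

- The *clause chain* consists of heavy switches. For clause $j$, two nodes $a_j$ and $b_j$ are joined by three paths of the form $a_j,c,o,c',b_j$, one per literal of the clause. The node $o$ is an *occurrence* of that literal. We add the edges $[b_j,a_{j+1}]$.
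- The *ladder* consists of two paths $y_1,\dots,y_r$ and $y'_1,\dots,y'_r$ of heavy switches, with the edges $[y_i,y_i']$. We add the edge $[b_m,y_1]$.
- The *variable chain* has light switches $q_0,\dots,q_\nu$. We join $q_{i-1}$ to $q_i$ by two paths, one for each literal of variable $i$. The path of a literal goes through all its occurrences. Its internal nodes alternate between new light switches and occurrences, starting and ending with a light switch. We add the edge $[y_r,q_0]$ and attach a source of production 1 to $q_\nu$.

Take $r\rho$ blocks and join the node $y_r'$ of each block to the node $a_1$ of the next one. Attach a sink $p$ of demand $\rho$ to $a_1$ in the first block. Attach a last source of production 1 to $y'_r$ in the last block.

**Satisfiable formulas.** Fix a satisfying assignment and one true occurrence per clause. We prescribe the moves of the walk from $p$. In each block it crosses the clause chain through the chosen occurrences and reaches $y_1$. From $y_i$ it moves to $y_i'$ or to $y_{i+1}$, where $y_{r+1}=q_0$. From $y'_i$ it follows the second path of the ladder and leaves the block. From $q_0$ it follows the paths of the false literals to the source of the block.

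These moves contain no circuit. No other edge joins two nodes that they use: the light neighbors of a true occurrence are unused, and so are the heavy neighbors of a false occurrence. We can thus direct these edges against the moves and append the unused nodes.

Every throughput is at most $\rho$. In each block, the walk reaches $q_0$ with probability at most $2^{-r}$, so the light switches and the source carry at most 1. The last source carries $\rho(1-1/\rho)^{r\rho}\le\rho e^{-r}\le1$. The orientation is feasible.

**Unsatisfiable formulas.** Suppose that $\gamma(\mathcal O)<\rho/9$. Then the walk from $p$ visits each light switch with probability less than $1/9$. Each switch that it can visit has a successor, hence between one and three predecessors. Assume that the walk enters a block through $a_1$ with probability 1. We show that it leaves the block through $y'_r$ with probability 1.

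Suppose that, with probability at least $1/3$, the walk moves from $a_j$ or $b_j$ into a given path of clause $j$. It then reaches the occurrence on that path. This occurrence has no light predecessor, because such a predecessor would be visited with probability at least $1/9$. So the walk follows the path to its other end.

It follows that a walk arriving at $a_j$ from outside clause $j$ with probability 1 reaches $b_j$ with probability 1. The node $b_j$ has no predecessor in clause $j$, since the walk would otherwise return to $a_j$. By induction, the walk reaches $y_1$ after visiting all the nodes $a_j$ and $b_j$ and one occurrence of each clause.

Suppose that some realization of the walk then moves from $y_r$ to $q_0$. It cannot return to $y_r$. It cannot enter a node $c$ or $c'$, since it would then revisit some $a_j$ or $b_j$. It therefore follows the variable chain to the source of the block, using the path of one literal per variable. Make these literals false. The occurrences visited in the clause chain are not on these paths, so they are true. The formula is then satisfied, a contradiction.

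Hence the walk crosses all the blocks and reaches the last source with probability 1. That source has load $\rho$, which contradicts $\gamma(\mathcal O)<\rho/9$.

**Size of the gap.** We have $n=O(r\rho(m+\nu+r))$. Let $\rho$ be the least power of two above $(m+\nu)^{2/\varepsilon}$. Then $n=O(\rho^{1+\varepsilon/2}\log^2\rho)$, so $\rho/9>n^{1-\varepsilon}$ for large formulas. ∎

**Theorem 2.** *For every $\varepsilon>0$, approximating min-O within $n^{1-\varepsilon}$ is NP-hard on standard networks in which all productions, capacities and demands equal 1.*

*Proof.* Let $G_0$ be a graph with $k$ nodes and independence number $\alpha$. Make each node $v$ of $G_0$ a switch and attach a source $s_v$ to it. Add $k$ further switches, the *hubs*, each adjacent to all the nodes of $G_0$ and to its own sink. Thus $n=4k$.

Order the sources first, then a maximum independent set of $G_0$, the hubs, the sinks and the remaining nodes. The overload is $k/\alpha$.

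Conversely, take any orientation $\mathcal O$, and let $e(v)$ be the number of predecessors of $v$ in $G_0$. The output of $s_v$ is at most $\gamma(\mathcal O)/(e(v)+1)$. The nodes with $e(v)+1\le i$ can be greedily colored with $i$ colors, so there are at most $i\alpha$ of them. The $j$-th smallest value of $e(v)+1$ is therefore at least $j/\alpha$. The outputs sum to $k$, so $k\le\gamma(\mathcal O)\,\alpha H_k$.

Hence $k/(\alpha H_k)\le\gamma^*\le k/\alpha$. A ratio $n^{1-\varepsilon}$ for min-O would estimate $\alpha$ within $H_k(4k)^{1-\varepsilon}$, which is at most $k^{1-\varepsilon/2}$ for large $k$. Zuckerman [14] proved that estimating $\alpha$ within $k^{1-\eta}$ is NP-hard for every $\eta>0$. ∎

## 4 Approximability of min-O, min-M, max-m and min-R

Throughout this section we are given a free flow $f$, a rational $U>0$ with $f(v)\le U$ for all $v$, a family $\mathcal A$ of subsets of $S$, and a rational $\varepsilon\in(0,1]$. The network need not be standard. The algorithm orders the nodes from first to last. Three questions guide its design.

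- *How can the final flow be predicted?* We keep an ordinary flow on the nodes that are not yet ordered. It tells us how much power will be drawn at each point of the border of the ordered part.
- *What pays for the prediction errors?* Placing a node forces all its unplaced neighbors to draw power from it, and such errors could accumulate over $n$ steps. We use a strictly convex estimate, which decreases whenever a node averages two different supplies.
- *Why does enough averaging occur?* After suitable reroutings, the cheapest border nodes compete for flow only through common neighbors. We place both nodes of the strongest competition. The averaging at their common neighbor pays for all the competitions settled in that step.

We set
$$N=n+|\mathcal A|,\qquad\lambda=\frac1{2700\Delta^2},\qquad\delta=\frac1{N^2},\qquad\xi=\frac1{2n}.$$

### 4.1 States of the algorithm

Scale the data so that $U=1$. Remove the circuits from the arc values of $f$ and decompose the result into at most $n^2$ paths. This preserves $f(s)$ for $s\in S$ and increases no $f(v)$. Round the path weights down to multiples of $\delta$ and reduce the demands accordingly. The total demand decreases by at most $n^2\delta\le1$. We work with the reduced flow and demands until the end of the proof of Theorem 3.

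At any time, an ordered set $X\subseteq V$ has been *placed*. The roots also count as placed. The *border* $B$ is the set of unplaced nodes with a placed neighbor. The remaining nodes are *inner* and form the set $I$. Only border nodes are ever placed, so the final order defines an orientation.

**Definition 4.** A *residual flow* $\varphi$ assigns a nonnegative multiple of $\delta$ to each arc $(a,u)$ with $[a,u]\in E$, $a\in B\cup I$ and $u\in I$, and zero to all other arcs. Its support has no circuit. For every $u\in I$,
$$t(u):=\sum_a\varphi(a,u)=Pow(u)+\sum_b\varphi(u,b)\le1.$$
The *mass* of a node $v\in X\cup B$ is $g(v)=Pow(v)+\sum_u\varphi(v,u)$.

Initially $X=\emptyset$, $B=S$ and $\varphi$ is given by $f$.

Every demand and every arc value is at most 1. A placed node thus has mass at most 1. A source has no demand, and any other border node has at most $\Delta-1$ inner neighbors. Hence
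$$g(v)\le\Delta\qquad\text{for all }v\in X\cup B.\tag{2}$$

The walk from a placed node is already determined. We define the walk from a border node by letting its first step go to a uniformly random placed neighbor.

**Definition 5.** The *label* of a root, placed node or border node $v$ is a vector $z(v)$ with the following coordinates, all in $[-1,1]$.

- For each $x\in X$, the coordinate $z_x(v)$ is the probability that the walk from $v$ visits $x$.
- For each $A\in\mathcal A$, the two coordinates $z_{A,\pm}(v)$ are $\pm\varepsilon$ times the probability that the walk from $v$ stops at the root of a source of $A$.

The label of a border node is the average of the labels of its placed neighbors. Once a node is placed, the existing coordinates of its label do not change.

### 4.2 Prices and potential

Let $\psi(\zeta)=\zeta+\zeta^2$, applied to vectors coordinate by coordinate. On $[-1,1]$ this function is 3-Lipschitz, and any two of its values differ by at most 3. The vector of *estimates* is
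$$Y=\sum_{v\in X\cup B}g(v)\,\psi(z(v)).$$

Each coordinate $j$ has a weight $\omega_j$, equal to 1 when the coordinate is created. Let $Y_j^0$ be the estimate at that moment. When a step changes $Y$ by a vector $y$, we multiply $\omega_j$ by $1+\lambda y_j+\lambda^2y_j^2$. We will always have $|\lambda y_j|\le1$, so this factor is at least $e^{\lambda y_j}$. Consequently
$$Y_j\le Y_j^0+\frac{\ln\omega_j}{\lambda}.\tag{3}$$

**Definition 6.** For the current weights, the *price* and the norm of a vector, and the *potential* of the state, are
$$\pi(z)=\sum_j\omega_j\psi(z_j),\qquad\|z\|^2=\sum_j\omega_jz_j^2,\qquad\Psi=\sum_j\omega_j+\lambda\sum_{u\in I}t(u).$$
We write $\pi(v)$ for $\pi(z(v))$.

In the analysis of a step, prices and norms refer to the weights before the step. The sum of the existing weights changes by exactly
$$\lambda\sum_j\omega_jy_j+\lambda^2\|y\|^2.\tag{4}$$
Since $\psi$ is quadratic, every convex combination $\bar z=\sum_i\theta_iz^i$ satisfies
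$$\pi(\bar z)=\sum_i\theta_i\pi(z^i)-\sum_i\theta_i\|z^i-\bar z\|^2.\tag{5}$$

There are two kinds of steps, transfers and placements. The algorithm makes a transfer whenever one is possible, and a placement otherwise. It stops when $X=V$. Until then $B$ is not empty, because every component contains a source.

### 4.3 Transferring flow

Let $w\in B$ have an inner neighbor $u$. Suppose that the support of $\varphi$ contains a path with $L$ arcs from some $w'\in B$ to $u$, and that
$$\pi(w')+L>\pi(w)+1+\xi.\tag{6}$$
A *transfer* subtracts $\delta$ along this path and adds $\delta$ on $(w,u)$.

**Lemma 1.** *A transfer produces a residual flow. If $\Psi\le3N$, it decreases $\Psi$ by at least $\lambda\delta\xi/2$.*

*Proof.* The value $t(u)$ is unchanged, and $t$ decreases by $\delta$ at the $L-1$ internal nodes of the path. No arc of the support enters $w$, so no circuit appears.

The estimates change by $y=\delta\,(\psi(z(w))-\psi(z(w')))$, so $|y_j|\le3\delta$. By (4) and (6), the potential changes by
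$$\lambda\delta\bigl(\pi(w)-\pi(w')-(L-1)\bigr)+\lambda^2\|y\|^2\le-\lambda\delta\xi+27\lambda^2\delta^2N.$$
Finally, $27\lambda\delta N\le1/(100N)\le\xi/2$. ∎

Assume now that no transfer is possible. Sort the border nodes by increasing price, and let $\pi_0$ be the lowest price. Cut the list at the first gap larger than $\xi$. Let $C$ be the part before the cut, or all of $B$ if there is no such gap. Then
$$\pi_0\le\pi(w)\le\pi_0+(n-1)\xi<\pi_0+\tfrac12\qquad\text{for all }w\in C.\tag{7}$$

**Lemma 2.** *If an inner node $u$ has a neighbor $w\in C$ and $\varphi(a,u)>0$, then $a\in C$.*

*Proof.* An inner node that sends flow also receives flow, and the support has no circuit. So $(a,u)$ is the last arc of a path of the support that starts at some $w'\in B$. Let $L$ be its number of arcs. As (6) fails,
$$\pi_0+L\le\pi(w')+L\le\pi(w)+1+\xi\le\pi_0+\tfrac32.$$
Hence $L=1$ and $a=w'$. The middle inequality now gives $\pi(a)\le\pi(w)+\xi$, so $a\in C$. ∎

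### 4.4 Placing nodes

Let
$$\mu=\max\ t(u)\,\|z(w)-z(w')\|^2,$$
where the maximum is over all inner nodes $u$ and all neighbors $w,w'\in C$ of $u$. We set $\mu=0$ if there is no such triple. A *placement* does the following.

1. If $\mu>0$, take a maximizing triple $(u_0,w_1,w_2)$ and place $w_1$, then $w_2$. If $\mu=0$, place one arbitrary node $w_1\in C$. In that case all mentions of $w_2$ below are to be ignored.
2. Let $I'$ be the set of formerly inner neighbors of $w_1$ and $w_2$. These nodes join the border. Erase the flow on the arcs entering them.
3. Update the existing weights, then create the coordinates of $w_1$ and $w_2$.

In this subsection, $B$, $\varphi$, $t$, $g$ and $z$ refer to the state before the placement. We write $g'$ for the new masses and $z'$ for the new labels, restricted to the old coordinates.

By Lemma 2, every erased arc goes from $C$ to $I'$. The arcs at the remaining inner nodes are therefore untouched, and no flow leaves $w_1$ or $w_2$ any more. The result is a residual flow. No erased arc leaves a node of $I'$, so
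$$g'(u)=t(u)\qquad\text{for all }u\in I'.\tag{8}$$

Let $Q$ be the set of nodes of $B\cup I'$ adjacent to $w_1$ or $w_2$. It contains $I'$ and every node whose label changes. By (2),
$$|Q|\le2\Delta,\qquad\sum_{u\in I'}t(u)\le2\Delta,\qquad\sum_{v\in Q}g'(v)\le2\Delta^2.\tag{9}$$
We give each $v\in Q$ a *reference label* $z^\circ(v)$. If $v\in B$, it is $z(v)$. If $v\in I'$, it is $z(w_1)$ when $v$ is adjacent to $w_1$, and $z(w_2)$ otherwise. The amount of averaging in the step is
$$D=\sum_{v\in Q}g'(v)\,\|z'(v)-z^\circ(v)\|^2.$$

**Lemma 3.** *We have $\mu\le16D$. Moreover, for every $v\in Q$,*
$$\pi(z'(v))\le\pi(z^\circ(v))+\tfrac12-\tfrac13\|z'(v)-z^\circ(v)\|^2.$$

*Proof.* We have $z'(w_1)=z(w_1)$. The node $w_2$ already had a placed neighbor and gains at most one more. So
$$z'(w_2)=\theta z(w_2)+(1-\theta)z(w_1)\qquad\text{for some }\theta\in[\tfrac12,1].$$
If $\mu>0$, the placed neighbors of $u_0$ are exactly $w_1$ and $w_2$. Therefore
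$$z'(u_0)-z^\circ(u_0)=\tfrac\theta2\,\bigl(z(w_2)-z(w_1)\bigr).$$
By (8), the term of $u_0$ in $D$ is at least $\mu/16$.

Next, each $z'(v)$ is a convex combination of $z^\circ(v)$, $z(w_1)$ and $z(w_2)$ in which $z^\circ(v)$ has coefficient at least $1/3$. If $v\in B$, this holds because $v$ had at least one placed neighbor and gains at most two. If $v\in I'$, then $z'(v)$ is $z(w_1)$, $z'(w_2)$ or their midpoint, and the coefficient is at least $1/2$.

A reference label is the old label of a border node. By (7), we thus have $\pi(z(w_i))\le\pi_0+\frac12\le\pi(z^\circ(v))+\frac12$. The inequality follows from (5). ∎

**Lemma 4.** *A placement increases $\Psi$ by at most 2 per placed node. Each new coordinate $x$ has $Y_x^0\le8\Delta^2$.*

*Proof.* We split the change of the estimates into two parts. First move the flow of each erased arc from the label of its tail to the reference label of its head. Then replace the reference labels by the new labels. By (8), the total change is $y=y'+y''$, where
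$$y'=\sum_{u\in I'}\sum_{a\in C}\varphi(a,u)\bigl(\psi(z^\circ(u))-\psi(z(a))\bigr),$$
$$y''=\sum_{v\in Q}g'(v)\bigl(\psi(z'(v))-\psi(z^\circ(v))\bigr).$$
By (9), $|y_j|\le12\Delta^2$, so $|\lambda y_j|\le1$.

**First-order term.** All the labels in $y'$ are old labels of nodes of $C$. By (7) and (9), $\sum_j\omega_jy'_j\le\Delta$. By Lemma 3 and (9), $\sum_j\omega_jy''_j\le\Delta^2-D/3$. Hence
$$\sum_j\omega_jy_j\le2\Delta^2-D/3.$$

**Second-order term.** Let $u\in I'$ and $\varphi(a,u)>0$. Then $z^\circ(u)$ and $z(a)$ are the labels of two neighbors of $u$ in $C$, so their distance is at most $\sqrt{\mu/t(u)}$. Since $\psi$ is 3-Lipschitz,
$$\|y'\|\le3\sum_{u\in I'}\sqrt{t(u)\mu}\le6\Delta\sqrt\mu\le24\Delta\sqrt D.$$
By (9) and the Cauchy–Schwarz inequality, $\|y''\|\le3\sqrt{2\Delta^2D}\le6\Delta\sqrt D$. Therefore $\|y\|^2\le900\Delta^2D$.

**Total.** By (4), the sum of the existing weights increases by at most
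$$2\lambda\Delta^2-\frac{\lambda D}3+900\lambda^2\Delta^2D=2\lambda\Delta^2\le1.$$
The sum of $t$ over the inner nodes does not increase, and each new coordinate adds 1 to $\Psi$. This proves the first claim.

A new coordinate is nonzero only at $w_1$, $w_2$ and their border neighbors. These nodes have total mass at most $2+2\Delta^2\le4\Delta^2$, and $\psi\le2$. This proves the second claim. ∎

**Lemma 5.** *The algorithm maintains $\Psi\le3N$ and runs in polynomial time.*

*Proof.* Initially $\Psi\le2|\mathcal A|+n$. By Lemma 4, all the placements together add at most $2n$. Lemma 1 and induction give $\Psi\le3N$ at all times. As $\Psi\ge0$, there are at most $6N/(\lambda\delta\xi)=O(\Delta^2N^4)$ transfers. A transfer can be found by a longest-path computation in the acyclic support of $\varphi$.

All computations are exact. A walk visits each node at most once. So the denominator of a label coordinate divides the product of the denominator of $\varepsilon$ and of at most $n$ integers bounded by $\Delta+1$. The estimates thus have polynomial size, and each weight is a product of polynomially many rationals of polynomial size. ∎

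### 4.5 Main results

**Theorem 3.** *Let $f$ be a free flow with $f(v)\le U$ for all $v$, in any network with $n$ nodes and maximum degree $\Delta$. Let $\mathcal A$ be a family of sets of sources, let $\varepsilon\in(0,1]$ be rational, and put $K=3000\Delta^2\lceil\ln 3(n+|\mathcal A|)\rceil$. One can compute in deterministic polynomial time an orientation $\mathcal O$ such that*
$$\tau_{\mathcal O}(x)\le KU\qquad\text{for all }x\in V,$$
$$|F_{\mathcal O}(A)-f(A)|\le\varepsilon f(A)+\frac{KU}{\varepsilon}\qquad\text{for all }A\in\mathcal A.$$

*Proof.* Run the algorithm with $U=1$ and the reduced demands. Let $K_0=2700\Delta^2\ln3N$. By (3) and Lemma 5, $Y_j\le Y_j^0+K_0$ for all $j$. At the end $g=Pow$. Since $\psi(\zeta)\ge\zeta$, equation (1) gives
$$\tau_{\mathcal O}(x)\le Y_x,\qquad\pm\varepsilon F_{\mathcal O}(A)\le Y_{A,\pm}.$$
By Lemma 4, $\tau_{\mathcal O}(x)\le8\Delta^2+K_0$. In the initial state, $Y^0_{A,\pm}=(\pm\varepsilon+\varepsilon^2)f(A)$. Hence $|F_{\mathcal O}(A)-f(A)|\le\varepsilon f(A)+K_0/\varepsilon$.

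Now restore the original demands. By (1), each of $\tau_{\mathcal O}(x)$ and $F_{\mathcal O}(A)$ increases by an amount between 0 and 1, and so does $f(A)$. Both bounds therefore worsen by at most 1. We conclude with $K\ge K_0+8\Delta^2+1$. ∎

**Theorem 4.** *On standard networks, min-O can be approximated in polynomial time within $\min(n,\ 3000\rho\Delta^2\lceil\ln3n\rceil)$.*

*Proof.* Let $c(v)$ be the production or the capacity of $v$, with $c(v)=+\infty$ for a sink. Let $c_{\max}$ be the largest finite value of $c$. We build two orientations and return the better one.

An optimal orientation gives a free flow with $f(v)\le\gamma^*c_{\max}$ at every source and switch. The same bound holds at a sink, which receives all its power from its only neighbor. A free flow minimizing $U=\max_vf(v)$ thus has $U\le\gamma^*c_{\max}$. Theorem 3 with $\mathcal A=\emptyset$ gives an overload of at most $K\rho\gamma^*$.

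The second orientation follows the classical widest-path algorithm. Set $\beta(s)=c(s)$ for each source. For any other border node $v$, let $\beta(v)$ be the minimum of $c(v)$ and the largest value of $\beta$ on its placed neighbors. Always place a border node with the largest $\beta$, and freeze its value.

The frozen values are nonincreasing. Hence $\beta(v)\ge\min(c(v),\beta(u))$ for every $v\notin S$ and every neighbor $u$ of $v$. So every path from a source to a sink $p$ contains a node $y$ with $c(y)\le\beta(p)$.

Fix a source or switch $x$. If the walk from $p$ can visit $x$, then $\beta(p)\le\beta(x)\le c(x)$. In an optimal orientation, all the demand of such sinks therefore crosses nodes $y$ with $c(y)\le c(x)$. This demand is at most $n\gamma^*c(x)$, and it bounds the throughput of $x$. ∎

We now turn to the three problems of [3]. A *breaker* is a switch of degree 2 with exactly one source among its neighbors. In the next statement, neither the degrees of the sources nor the heterogeneity are restricted.

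**Theorem 5.** *Assume that every neighbor of a source is a breaker, and that the nodes outside $S$ have degree at most $\Delta$. Let $K=3000\Delta^2\lceil\ln3n\rceil$ and let $\varepsilon\in(0,\frac12)$ be rational. Let $f$ be a free flow with $f(v)\le U$ outside $S$. Assume that*

- *$Cap(w)\ge KU$ for every switch $w$;*
- *$Prod(s)\ge KU/\varepsilon^2$ and $f(s)\le(1-2\varepsilon)Prod(s)$ for every source $s$.*

*Then one can compute in polynomial time a feasible orientation in which the load of each source $s$ is within $2\varepsilon$ of $f(s)/Prod(s)$. If these ratios are all equal, the orientation is optimal up to an additive error of $2\varepsilon$ for min-M and max-m, and of $4\varepsilon$ for min-R.*

*Proof.* Delete the sources and turn the breakers into sources. A path of $f$ can contain a breaker only as its second node, so $f$ induces a free flow of the new network. Apply Theorem 3 with one set $A_s$ for each deleted source $s$, consisting of its breakers.

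Put the deleted sources back at the start of the order. Each of them plays the role of the roots of its breakers. The throughputs are therefore unchanged, and the output of $s$ is the output of $A_s$. Every switch respects its capacity, and
$$|F_{\mathcal O}(s)-f(s)|\le\varepsilon f(s)+KU/\varepsilon\le2\varepsilon\,Prod(s).$$
In particular, the orientation is feasible.

If $f(s)=\sigma\,Prod(s)$ for all $s$, then $\sigma$ is the total demand divided by the total production. In every orientation, the minimum source load is thus at most $\sigma$ and the maximum is at least $\sigma$. Our source loads all lie in $[\sigma-2\varepsilon,\sigma+2\varepsilon]$, which gives the three bounds. ∎

*Remark.* Whether a suitable flow $f$ exists can be decided by linear programming.

## 5 Alternating between several orientations

Producers who share a grid care about the energy they deliver over a long period. We now let the operator use several orientations, each during a fraction of the time. We first solve a linear version of the problem.

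**Lemma 6.** *Give each root an arbitrary rational length $\ell(\hat s)$, and each node $v\notin S$ a rational length $\ell(v)\ge0$. One can compute in polynomial time an orientation $\mathcal O$ such that, for every free flow $f$,*
$$\sum_{s\in S}\ell(\hat s)\bigl(F_{\mathcal O}(s)-f(s)\bigr)+\sum_{v\notin S}\ell(v)\bigl(\tau_{\mathcal O}(v)-H_\Delta f(v)\bigr)\le0.\tag{10}$$

*Proof.* Set $\ell(s)=0$ for $s\in S$, and $val(\hat s)=\ell(\hat s)$. For a border node $v$, let $val(v)$ be $\ell(v)$ plus the average value of its placed neighbors. As in Dijkstra's algorithm, always place a border node of minimum value and freeze that value. The final $val(v)$ is the expected length of the walk from $v$.

When $w$ is placed, the value of an unplaced neighbor $v$ becomes $\ell(v)+val(w)$, or a convex combination of this number and its old value. Both are at least $val(w)$. So the nodes of $V$ are placed by nondecreasing value.

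Fix a node $v$, and let $a_j$ be the average value of its first $j$ predecessors. Its next predecessor was placed while $v$ had value $\ell(v)+a_j$, so the value of that predecessor is at most $\ell(v)+a_j$. Thus $a_{j+1}\le a_j+\ell(v)/(j+1)$, and
$$val(v)=\ell(v)+a_{d(v)}\le a_1+H_{d(v)}\,\ell(v).$$
For a source this gives $val(s)\le\ell(\hat s)$. For $v\notin S$, the number $a_1$ is the least value of a neighbor of $v$. Hence $val(v)\le val(u)+H_\Delta\ell(v)$ for every neighbor $u$. Summing along the paths of $f$ gives
$$\sum_{p\in P}Pow(p)\,val(p)\le\sum_{s\in S}\ell(\hat s)f(s)+H_\Delta\sum_{v\notin S}\ell(v)f(v).$$
By (1), the left side equals $\sum_{s}\ell(\hat s)F_{\mathcal O}(s)+\sum_{v\notin S}\ell(v)\tau_{\mathcal O}(v)$. ∎

**Theorem 6.** *Let $f$ be a free flow in any network of maximum degree $\Delta\ge2$. One can compute in polynomial time orientations $\mathcal O_i$ and fractions $\theta_i\ge0$ of sum 1 such that*
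$$\sum_i\theta_iF_{\mathcal O_i}(s)=f(s)\quad(s\in S),\qquad\sum_i\theta_i\tau_{\mathcal O_i}(v)\le H_\Delta f(v)\quad(v\notin S).$$
*The factor $H_\Delta$ cannot be replaced by a number smaller than $H_{\Delta-1}-1$.*

*Proof.* We use the decomposition method of Carr and Vempala [15]. Fix a set of orientations. By Farkas' lemma, suitable fractions on this set exist unless some lengths $\ell$, nonnegative outside the roots, make the left side of (10) at least 1 for every orientation of the set.

Consider this system of inequalities in $\ell$ for the set of all orientations. Its coefficients have polynomial size, and Lemma 6 finds a violated inequality for every $\ell$. The ellipsoid method therefore finds, in polynomial time, polynomially many orientations whose inequalities already have no solution. Suitable fractions exist on these orientations, and we compute them by linear programming.

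For the lower bound, take Example 1 with $k=\Delta-1$ and any orientation. Let $e_i$ be the expected number of switches on the walk from switch $i$. Then $e_i\ge1+\frac1i\sum_{j<i}e_j$. Since $\sum_{j<i}H_j=i(H_i-1)$, induction gives $e_i\ge H_i$. The throughputs of the $k$ switches thus sum to at least $\sum_{i\le k}H_i\ge k(H_k-1)$. The same holds for any average of orientations, whereas $f$ equals 1 on each switch. ∎

Consider a standard network that has a feasible orientation, and any of min-M, max-m and min-R. Let $f$ be the best free flow for this objective among those that respect the productions and capacities. Theorem 6 gives average source loads whose objective value is at least as good as that of every feasible orientation. The average load of each switch is at most $H_\Delta$. The theorem does not bound the overload of the individual orientations.

## 6 Conclusion

On networks of bounded degree, an orientation can match the maximum throughput of any free flow up to a logarithmic factor, however many loops the network has. For standard networks of fixed degree $\Delta\ge4$, this shows that the best polynomial-time ratio for the overload is the heterogeneity $\rho$ up to a factor $O(\log n)$, unless P = NP, in the range $\rho\le n^{1-\varepsilon}$.

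Two questions remain open. The best factor in Theorem 3 lies between $\Delta/2$ and $O(\Delta^2\log n)$, and we do not know whether it must depend on $n$. Also, our guarantees for max-m and min-R require either large sources or several orientations. It would be interesting to know whether, at bounded degree, a single orientation can give every source a constant or inverse polylogarithmic share of $U$ when a free flow with maximum throughput $U$ gives each source the output $U$.
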